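\documentclass[onecolumn,a4paper,12pt]{article}
\usepackage[body={17.4true cm,23true cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\real}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ua}{\underline{a}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Local synchronized output regulation by error feedback on switching digraphs: Lipschitz versus smooth controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies local, uniformly exponential synchronized output regulation (SOR) of heterogeneous nonlinear agents, each of which receives from the network only one weighted sum of relative outputs. The graph is directed and jointly connected. Its switching instants are unknown, but bounds on its size, weights, connectivity time and dwell time are given. In the first approximation, each agent is stabilizable and is detectable from a local measurement, and the neutrally stable exosystem is observable. It is shown that time-invariant Lipschitz controllers solve the problem if and only if the regulator equations of each agent are solvable. When these equations have $C^1$ solutions, $C^1$ controllers solve it for all network bounds if and only if the output matrix of the linearized exosystem is injective on the span of its eigenvectors. The same condition decides whether the dwell time can be dropped. It fails for a scalar sinusoid, so nonsmooth feedback can be necessary even for linear agents. The results extend to the leader-following case, and the design is global for linear systems.
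\end{abstract}

\begin{center}
\textbf{Keywords}\\
Synchronized output regulation, error feedback, nonlinear system, switching digraph, nonsmooth control.
\end{center}

\section{Introduction}

Output synchronization asks a group of different systems to agree on one trajectory of a common reference model, the exosystem. Two features are especially desirable in a solution. It should need only joint connectivity of a directed graph, which may be disconnected at every instant. It should also use only relative outputs, which can often be sensed without any communication. General theories have been built for each feature separately.

For jointly connected digraphs, Scardovi and Sepulchre \cite{SS} synchronized identical linear systems without exponentially unstable modes. Heterogeneous linear agents were treated in \cite{WSA,SHa}. In these designs the agents exchange the states of their controllers. Simulations in \cite{SS} show that a static coupling of the outputs alone can fail, both for harmonic oscillators and for double integrators. They leave open whether some other controller would succeed.

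When only outputs are exchanged, more has been asked of the graph. Harmonic oscillators \cite{Ren} and minimum-phase linear agents \cite{SZSG} have been synchronized under a dwell time when every graph contains a spanning tree. Results under joint connectivity have relied on symmetric graphs and on passivity or marginal stability \cite{SS,SHb}. Linear output-based observers have recently been extended to some exponentially unstable linear leaders \cite{CLH}. For nonlinear agents, high-gain designs are available on a fixed graph \cite{IMC}, and on switching graphs that are connected during sufficiently long intervals \cite{CMI}.

The closest work is that of Xiang, Li and Wei \cite{XLW}. They showed that local SOR of nonlinear agents on jointly connected digraphs can be achieved under the conditions of Isidori and Byrnes \cite{IB} for a single agent. Their agents exchange the full state of a local copy of the exosystem, and error feedback is left there as future work.

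This paper solves that problem, taking as the error of an agent the weighted sum of its relative outputs. The exosystem is assumed to have an observable linear approximation, as in the single-agent error feedback problem. Each agent may use a local measurement to stabilize itself. Unlike in \cite{XLW}, the design may use bounds on the network. Convergence is always meant to be exponential and uniform over the networks that obey these bounds. The answer has two parts.
\begin{itemize}
\item With any positive dwell time, the regulator equations are necessary and sufficient (Theorem \ref{th1}). The controller is finite-dimensional, time-invariant and Lipschitz. It does not know the switching instants, and the agents need not be minimum phase.
\item Smooth controllers suffice for all network bounds exactly when the linearized exosystem satisfies a rank condition. The same condition is necessary and sufficient for dropping the dwell time (Theorem \ref{th2}).
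\end{itemize}
In particular, under a dwell time and known bounds, the theorem of \cite{SS} holds with no exchange of controller states (Theorem \ref{th4}). Linear controllers achieve this for double integrators. For nine harmonic oscillators and suitable bounds, no linear controllers of any order do.

The design uses the local regulator of \cite{XLW} and a high-gain observer whose output is saturated, an idea due to Esfandiari and Khalil \cite{EK}. The saturation level is itself a state. Such levels appear in the stubborn observers of \cite{AZ}, and have been used to redesign synchronizing controllers in \cite{CAAZ}. The impossibility proof is related to the classical fact that stability under arbitrary switching passes to convex combinations \cite{Lib}. That argument needs arbitrarily fast switching. We use random switching instead, which gives one dwell time that defeats all smooth controllers.

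Section \ref{sec2} formulates the problem. Section \ref{sec3} constructs the controller and then determines when it can be smooth. Section \ref{sec4} treats the leader-following and linear cases. Examples are worked out in Section \ref{sec5}, and Section \ref{sec6} concludes.

\section{Problem Statement}\label{sec2}

\subsection{Model}

The agents are
\begin{equation}\label{agent}
\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\qquad y_i^m=h_i^m(x_i),\qquad i=1,\dots,N.
\end{equation}
Here $x_i\in\real^{n_i}$ is the state, $y_i\in\real^p$ is the output to be synchronized, and $y_i^m$ is a local measurement, which may be absent. The references are the signals $q(w_0(t))$, where
\begin{equation}\label{exo}
\dot w_0=s(w_0),\qquad w_0\in\real^n.
\end{equation}
All maps are smooth near the origin, and all except $g_i$ vanish there. The flow of $s$ is $\Phi_t$, and
\[
A_i=\D f_i(0),\quad B_i=g_i(0),\quad M_i=\D h_i^m(0),\quad S=\D s(0),\quad Q=\D q(0).
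\]

The only signal that agent $i$ obtains from the network is the error
\begin{equation}\label{err}
e_i=\sum_{j=1}^N a_{ij}(t)(y_j-y_i),
\end{equation}
where $a_{ij}(t)\ge0$ is the weight of the edge from $j$ to $i$, and $a_{ii}=0$. A bound on the in-degrees $\sum_j a_{ij}$ is known, and by rescaling $e_i$ we take it to be $1$.

For $T,\ua>0$, let $\mathcal C=\mathcal C(N,T,\ua)$ be the class of measurable weights with in-degrees at most $1$ such that, for every $t\ge0$, the edges satisfying
\[
\int_t^{t+T}a_{ij}(\tau)\,d\tau\ge\ua
\]
contain a directed spanning tree. The tree and its root may depend on $t$. For $D>0$, let $\mathcal C_D\subset\mathcal C$ consist of the piecewise constant weights whose switching instants are at least $D$ apart. The networks of \cite{XLW} switch among finitely many graphs, with a dwell time and bounded interconnectivity times. After rescaling, each of them lies in some class $\mathcal C_D$.

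\subsection{Controllers}

We consider controllers of arbitrary finite dimension,
\begin{equation}\label{ctrl}
\dot z_i=\eta_i(z_i,y_i^m,e_i),\qquad u_i=\alpha_i(z_i,y_i^m,e_i),
\end{equation}
where $\eta_i$ and $\alpha_i$ vanish at the origin. The controller is \emph{Lipschitz} if these maps are Lipschitz near the origin, and \emph{smooth} if they are $C^1$. With $X_i=(x_i,z_i)$, the controlled agent is written $\dot X_i=F_i(X_i,e_i)$, and $X=(X_1,\dots,X_N)$.

\begin{definition}[\textbf{Error Feedback Synchronized Regulator Problem}]\label{def}
Given a class of weights, find controllers \eqref{ctrl} with the following properties.
\begin{itemize}
\item[a)] There are $C^1$ maps $\Pi_i$, defined near $0\in\real^n$ and with $\Pi_i(0)=0$, such that $\D\Pi_i(w)s(w)=F_i(\Pi_i(w),0)$ and the output $y_i$ at the state $\Pi_i(w)$ is $q(w)$.
\item[b)] There are $b,\lambda,\rho>0$ such that, for all weights in the class and all $|X(0)|\le\rho$, some solution of \eqref{exo} with $|w_0(0)|\le b|X(0)|$ satisfies
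\[
|X_i(t)-\Pi_i(w_0(t))|\le be^{-\lambda t}|X(0)|,\qquad t\ge0,\quad i=1,\dots,N.
\]
\end{itemize}
\end{definition}

Condition a) makes every small reference a possible steady state. It excludes the trivial solution in which all agents go to zero. The following assumptions are used.
\begin{itemize}
\item[A1)] The origin of \eqref{exo} is Lyapunov stable, and all points near it are Poisson stable.
\item[A2)] Each pair $(A_i,B_i)$ is stabilizable.
\item[A3)] Each pair $(M_i,A_i)$ is detectable.
\item[A4)] The pair $(Q,S)$ is observable.
\end{itemize}
With $y_i^m=y_i$, A1)--A3) are the assumptions of \cite{XLW}. If $A_i$ is Hurwitz, A3) holds with no local measurement. An exponentially unstable agent does need one, since it may be a root with $e_i\equiv0$. Assumption A4) follows from the detectability hypothesis for error feedback in \cite{IB}.

Under A1), a small point lies in its own $\omega$-limit set, which is invariant and small. Hence the origin is stable in both directions of time, and the spectrum of $S$ is purely imaginary.

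\section{Main results}\label{sec3}

\subsection{Synchronization of the exosystem copies}

Put $S$ in real Jordan form and use the Euclidean norm of these coordinates. Then $\real^n$ is a direct sum of chains. A vector in a chain of length $l$ is $(w^1,\dots,w^l)$, with entries all in $\real$ or all in $\real^2$. We have $S=S_0+J$, where $S_0$ applies the same skew-symmetric matrix to every entry of a chain, and $J(w^1,\dots,w^l)=(w^2,\dots,w^l,0)$. The subspace
\[
E=\ker J
\]
is spanned by the real and imaginary parts of the eigenvectors of $S$. Write $\Omega$ and $Q_E$ for the restrictions of $S$ and $Q$ to $E$. Then $\Omega$ is skew-symmetric, and $(Q_E,\Omega)$ is observable under A4).

Let $R$ be the orthogonal projection onto $E$. Define $H:E\to\real^n$ on each chain by
\[
H(w^1,0,\dots,0)=\Big(\tbinom{l-1}{0}w^1,\tbinom{l-1}{1}w^1,\dots,\tbinom{l-1}{l-1}w^1\Big).
\]
Then $RH=I$, and $S_0$ commutes with $J$ and $HR$. On $\ker R$, the map $(I-HR)J$ acts on each chain as a companion matrix of $(\lambda+1)^{l-1}$. So its only eigenvalue there is $-1$.

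For $\xi=(\xi_1,\dots,\xi_N)$ put $\osc\xi=\max_{i,j}|\xi_i-\xi_j|$. The first lemma shows that only the $E$-component of the relative state is needed, and that the coupling may be arbitrarily weak.

\begin{lemma}\label{le1}
Given $S$ with purely imaginary spectrum and a class $\mathcal C$, there are $\mu\in(0,1]$ and $b_1,\gamma>0$ with the following property. For all $\epsilon\in(0,1]$ and all weights in $\mathcal C$, the solutions of
\begin{equation}\label{nom}
\dot\xi_i=(S_0+\mu\epsilon J)\xi_i+\epsilon H\chi_i,\qquad \chi_i=\sum_j a_{ij}(t)R(\xi_j-\xi_i),
\end{equation}
satisfy $\osc\xi(t)\le b_1e^{-\gamma\epsilon(t-t_0)}\osc\xi(t_0)$ for $t\ge t_0\ge0$.
\end{lemma}

\begin{proof}
First consider the consensus system $\dot\xi_i=\epsilon\sum_j a_{ij}(\xi_j-\xi_i)$. The argument is standard \cite{Mor,CMA}, and we repeat it to track $\epsilon$. Let $\mathcal A$ and $\mathcal L$ be the adjacency and Laplacian matrices. Put $k=\lceil1/\epsilon\rceil$, and call an interval of length $kT$ a block. The transition matrix over a block is stochastic. Since $I-\mathcal L\ge\mathcal A\ge0$ entrywise, the Peano--Baker series bounds it below by $e^{-2T}(I+\epsilon\int\mathcal A)$.

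There are $N^{N-1}$ rooted spanning trees. One of them therefore occurs in at least $kN^{1-N}$ of the $k$ windows of length $T$ in the block. The entries of the transition matrix on this tree and on the diagonal are at least
\[
\theta=e^{-2T}\min\{1,\ua N^{1-N}\}.
\]
Among $N^2$ consecutive blocks, some node $j$ is the root at least $N$ times. Consider the set of $i$ for which the $(i,j)$ entry of the product over the first $l$ blocks is at least $\theta^l$. This set contains $j$ and never shrinks. Until it contains all nodes, it grows in every block with root $j$. So the whole product has a column bounded below by $\theta^{N^2}$, and it contracts $\osc$ by the factor $1-\theta^{N^2}$. This takes time at most $2N^2T/\epsilon$, and $\osc$ never increases. Hence the consensus system contracts $\osc$ by $ce^{-\gamma_0\epsilon(t-t_0)}$, where $c,\gamma_0>0$ depend only on $\mathcal C$.

Now consider \eqref{nom}. After the orthogonal change of variables $e^{-S_0t}$, we may assume $S_0=0$. Put $\xi_i'=R\xi_i$ and $\xi_i''=(I-HR)\xi_i\in\ker R$. Then
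\begin{align*}
\dot\xi_i'&=\epsilon\sum_j a_{ij}(\xi_j'-\xi_i')+\mu\epsilon RJ(H\xi_i'+\xi_i''),\\
\dot\xi_i''&=\mu\epsilon(I-HR)J(H\xi_i'+\xi_i'').
\end{align*}
Take $\gamma=\mu/4\le\gamma_0/2$. Let $Y'$ and $Y''$ be the suprema of $e^{\gamma\epsilon(t-t_0)}\osc\xi'$ and $e^{\gamma\epsilon(t-t_0)}\osc\xi''$ on a bounded interval starting at $t_0$. The unforced $\xi''$-equation decays like $ce^{-\mu\epsilon t/2}$. Variation of constants gives
\[
Y'\le c\,\osc\xi(t_0)+c\mu(Y'+Y''),\qquad Y''\le c\,\osc\xi(t_0)+cY',
\]
with $c$ independent of $\mu$, $\epsilon$ and the interval. For small $\mu$, these inequalities bound $Y'+Y''$ by a fixed multiple of $\osc\xi(t_0)$.
\end{proof}

\subsection{Estimation of the relative state under unknown switching}

Between switches, $\chi_i$ nearly solves $\dot\chi=\Omega\chi$, and $e_i$ will be close to $Q_E\chi_i$. A fast observer recovers $\chi_i$ soon after a switch, but the integral of its transient need not be small. We cut the transient off at a level that follows the size of the signal:
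\begin{equation}\label{filt}
\dot{\hat\chi}=\Omega\hat\chi+G(e-Q_E\hat\chi),\qquad \dot r=-r+|e|,\qquad \nu=\sat_{\kappa|r|}(\hat\chi).
\end{equation}
Here $\sat_\rho$ is the nearest-point projection onto the ball of radius $\rho$ about $0$ in $E$. It is $1$-Lipschitz in its argument and in $\rho$. Thus the filter is globally Lipschitz.

\begin{lemma}\label{le2}
Let $(Q_E,\Omega)$ be observable and $D,\delta>0$. There are $G$, $\kappa$ and $C$ such that the following holds for all $\lambda\in[0,1/2]$ and $t'>0$. Let $\chi:[0,t']\to E$ be absolutely continuous between jumps that are at least $D$ apart. Suppose that, almost everywhere,
\begin{equation}\label{hyp}
|\chi|\le Ye^{-\lambda t},\qquad |\dot\chi-\Omega\chi|+|e-Q_E\chi|\le\Theta e^{-\lambda t},\qquad |\hat\chi(0)|+|r(0)|\le\Theta.
\end{equation}
Then, for every interval $I\subset[0,t']$ of length at most $1$,
\begin{equation}\label{est}
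\sup_{[0,t']}e^{\lambda t}|\nu|\le C(Y+\Theta),\qquad \int_I e^{\lambda t}|\nu-\chi|\,dt\le\delta Y+C\Theta.
\end{equation}
\end{lemma}

\begin{proof}
Count $t=0$ as a jump. An interval of length $2$ contains at most $n_D=2+2/D$ jumps. Put $\sigma_1=\min\{1,\delta/(4n_D)\}$. By observability, there is $\kappa$ such that
\begin{equation}\label{kappa}
\kappa\int_0^{\sigma_1}e^{-\tau}|Q_Ee^{-\Omega\tau}v|\,d\tau\ge|v|,\qquad v\in E.
\end{equation}
Next choose $0<\sigma_2\le\sigma_1$ with $n_D\sigma_2(2\kappa\|Q\|+5)\le\delta/2$. Finally choose $G$ such that
\begin{equation}\label{squash}
\|e^{(\Omega-GQ_E)t}\|\le\sigma_2e^{-t},\qquad t\ge\sigma_2.
\end{equation}
To obtain such a $G$, take $\ell\ge1$ and set
\[
W=\int_0^\infty e^{-2\ell\tau}e^{\Omega\tau}Q_E^TQ_Ee^{-\Omega\tau}d\tau,\qquad G=W^{-1}Q_E^T.
\]
Then $(\Omega-GQ_E)^TW+W(\Omega-GQ_E)\le-2\ell W$. We have $W\le\|Q\|^2I$. Restricting the integral to $[0,\sigma_2/2]$ gives $W\ge c'e^{-\ell\sigma_2}I$, with $c'>0$ independent of $\ell$. For $t\ge\sigma_2$, the norm in \eqref{squash} is therefore at most $\|Q\|e^{-\ell t/2}/\sqrt{c'}$. So a large $\ell$ gives \eqref{squash}.

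Let $\sigma(t)$ be the time since the last jump, and let $C$ denote constants that depend only on the above choices. We need three estimates. First, the equation for $r$ gives
\begin{equation}\label{e1}
e^{\lambda t}|\nu|\le\kappa e^{\lambda t}|r|\le\kappa(2\|Q\|Y+3\Theta),
\end{equation}
which is the first assertion.

Second, between jumps $\hat\chi-\chi$ solves a linear equation with matrix $\Omega-GQ_E$ and forcing at most $C\Theta e^{-\lambda t}$. A jump at $t_l$ changes it by at most $2Ye^{-\lambda t_l}$. Moreover $\sum_{t_l\le t}e^{-(t-t_l)/2}\le2n_D$. By \eqref{squash},
\begin{equation}\label{e2}
e^{\lambda t}|\hat\chi-\chi|\le4n_D\sigma_2Y+C\Theta\qquad\text{if }\sigma(t)\ge\sigma_2.
\end{equation}

Third, suppose $\sigma(t)\ge\sigma_1$. For almost all $\tau\in[0,\sigma_1]$, \eqref{hyp} gives
\[
|e(t-\tau)-Q_Ee^{-\Omega\tau}\chi(t)|\le C\Theta e^{-\lambda t}.
\]
Also $r(t)\ge-\Theta e^{-t}+\int_0^{\sigma_1}e^{-\tau}|e(t-\tau)|\,d\tau$. By \eqref{kappa},
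\begin{equation}\label{e3}
\kappa|r(t)|\ge|\chi(t)|-C\Theta e^{-\lambda t}\qquad\text{if }\sigma(t)\ge\sigma_1.
\end{equation}

Split $I$ into three sets. The set $\{\sigma<\sigma_2\}$ has measure at most $n_D\sigma_2$, and there we use $|\nu-\chi|\le|\nu|+|\chi|$ and \eqref{e1}. The set $\{\sigma_2\le\sigma<\sigma_1\}$ has measure at most $n_D\sigma_1$. There $|\nu|\le|\hat\chi|$ gives $|\nu-\chi|\le2|\chi|+|\hat\chi-\chi|$. On the rest of $I$ we use
\[
|\nu-\chi|\le|\hat\chi-\chi|+\max\{0,|\chi|-\kappa|r|\}.
\]
By \eqref{e2} and \eqref{e3}, the integral in \eqref{est} is at most
\[
n_D\big[\sigma_2(2\kappa\|Q\|+1)+2\sigma_1+4\sigma_2\big]Y+C\Theta\le\delta Y+C\Theta.\qedhere
\]
\end{proof}

\subsection{Solution of the error feedback synchronized regulator problem}

Each agent will track its own copy $w_i$ of the exosystem, with a deviation $d_i$. The next lemma uses only this structure. Consider $N$ systems with states $(w_i,d_i)$, inputs $v_i$ and outputs $y_i$. Suppose there are $b_0,\lambda_0,\rho_0>0$ such that, as long as $|w_i|,|d_i|<\rho_0$,
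\begin{equation}\label{nf}
\begin{gathered}
\dot w_i=s(w_i)+v_i,\qquad |y_i-q(w_i)|\le b_0|d_i|,\\
|d_i(t)|\le b_0e^{-\lambda_0t}|d_i(0)|+b_0\int_0^te^{-\lambda_0(t-\tau)}|v_i(\tau)|\,d\tau.
\end{gathered}
\end{equation}
Take $\mu$ from Lemma \ref{le1}, and let $P$ multiply the $k$th entry of each chain by $(\mu\epsilon)^{k-1}$. Then
\begin{equation}\label{scale}
P^{-1}SP=S_0+\mu\epsilon J,\qquad \|P\|\le1,\qquad\|P-R\|\le\epsilon.
\end{equation}
Put $\xi_i=P^{-1}w_i$ and apply the correction
\begin{equation}\label{corr}
v_i=\epsilon PH\nu_i
\end{equation}
in one of two cases.
\begin{itemize}
\item[I)] The class is $\mathcal C_D$, and $\nu_i$ is the output of \eqref{filt} driven by $e_i$, with state $(\hat\chi_i,r_i)$.
\item[II)] The class is $\mathcal C$, the map $Q_E$ has a left inverse $Q_E^\dagger$, and $\nu_i=Q_E^\dagger e_i$. The states $\hat\chi_i,r_i$ are absent.
\end{itemize}
Let $\Delta=\osc\xi(0)+\max_i\big(|d_i(0)|+|\hat\chi_i(0)|+|r_i(0)|\big)$.

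\begin{lemma}\label{le3}
Assume A1), A4) and \eqref{nf}. In either case, the parameters of \eqref{corr} can be chosen from $S$, $Q$, $b_0$, $\lambda_0$ and the class so that the following holds. There are $b,\lambda>0$ and a neighborhood of the origin such that, for all initial states in it and all weights in the class, some solution $w_0$ of \eqref{exo} satisfies
\begin{equation}\label{conv}
|w_i-w_0|+|d_i|+|\hat\chi_i|+|r_i|\le be^{-\lambda t}\Delta,\qquad t\ge0.
\end{equation}
If $s,q$ are linear and $\rho_0=\infty$, this holds for all initial states, and A1) may be replaced by the assumption that $S$ has purely imaginary spectrum.
\end{lemma}

\begin{proof}
We choose first the accuracy $\delta$ in Lemma \ref{le2}, then $\epsilon$, and then shrink $\rho_0$. In Steps 1 and 2, constants $c$ are independent of all three choices. Constants $C$ may depend on $\delta$, but not on $\epsilon$ or $\rho_0$.

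Put $\lambda=\gamma\epsilon/2$, with $\epsilon$ so small that $\lambda\le\frac12\min\{1,\lambda_0\}$. Shrink $\rho_0$ so that, on $|w|<\rho_0$, the map $\psi(w)=P^{-1}(s(w)-Sw)$ is $\epsilon^2$-Lipschitz and $q(w)-Qw$ is $\epsilon$-Lipschitz. Then
\begin{equation}\label{xi}
\dot\xi_i=(S_0+\mu\epsilon J)\xi_i+\epsilon H\nu_i+\psi(w_i).
\end{equation}
Fix an interval $[0,t']$ on which all $|w_i|,|d_i|<\rho_0$, and let
\[
Y=\sup_{[0,t']}e^{\lambda t}\osc\xi,\qquad U=\sup_{[0,t']}e^{\lambda t}\max_i|\nu_i|.
\]

\emph{Step 1: the estimator.} Define $\chi_i$ as in \eqref{nom}, so that $|\chi_i|\le Ye^{-\lambda t}$. By \eqref{nf}, $e^{\lambda t}|d_i|\le c\Delta+c\epsilon U$. By \eqref{err}, \eqref{nf} and \eqref{scale},
\[
|e_i-Q_E\chi_i|\le c\max_j|d_j|+c\epsilon\osc\xi.
\]
In case I), the weights are constant between switches, and there \eqref{xi} gives
\[
|\dot\chi_i-\Omega\chi_i|\le c\epsilon\big(\osc\xi+\max_j|\nu_j|\big).
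\]
Thus \eqref{hyp} holds with $\Theta=c\Delta+c\epsilon(Y+U)$, and Lemma \ref{le2} gives \eqref{est} for every $i$. In case II), \eqref{est} follows directly from $\nu_i-\chi_i=Q_E^\dagger(e_i-Q_E\chi_i)$. In both cases $U\le C(Y+\Delta+\epsilon U)$. For small $\epsilon$, therefore,
\begin{equation}\label{UT}
U\le C(Y+\Delta),\qquad\Theta\le C(\Delta+\epsilon Y).
\end{equation}

\emph{Step 2: the disagreement.} Equation \eqref{xi} is \eqref{nom} with the forcing $\epsilon H(\nu_i-\chi_i)+\psi(w_i)$. By Lemma \ref{le1},
\[
e^{\lambda t}\osc\xi(t)\le b_1\Delta+c\epsilon\int_0^te^{-\lambda(t-\tau)}\Big(\sum_i e^{\lambda\tau}|\nu_i-\chi_i|+\epsilon Y\Big)d\tau.
\]
Cut the integral into unit intervals and use $\epsilon\sum_{k\ge0}e^{-\lambda k}\le2\epsilon/\lambda=4/\gamma$. With \eqref{est} and \eqref{UT} this gives
\[
Y\le C\Delta+(c\delta+C\epsilon)Y.
\]
Choose $\delta$ with $c\delta\le1/4$, and then $\epsilon$ with $C\epsilon\le1/4$. Then $Y\le C\Delta$. It follows that $\osc w$, $|d_i|$, $|v_i|$ and $|e_i|$ are at most $C\Delta e^{-\lambda t}$ on $[0,t']$. The same holds for $|\hat\chi_i|$ and $|r_i|$, since their unforced equations decay like $e^{-t}$.

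\emph{Step 3: the common trajectory.} From now on $C$ may depend on $\epsilon$. We have $\|e^{St}\|\le Ce^{\lambda|t|/4}$. After shrinking $\rho_0$ again, Gronwall's inequality gives
\begin{equation}\label{flow}
\|\D\Phi_t(w)\|\le Ce^{\lambda|t|/2},\qquad t\in\real,
\end{equation}
whenever the complete orbit of $w$ lies in the ball of radius $\rho_0$. By two-sided stability, there is $\rho_1>0$ such that the open invariant set
\[
O=\bigcup_{t\in\real}\Phi_t\big(\{|w|<\rho_1\}\big)
\]
lies in the ball of radius $\rho_0/2$.

Let $[0,t^*)$ be the maximal interval on which $w_1\in O$ and all $|w_i|,|d_i|<\rho_0$. On it, $\omega(t)=\Phi_{-t}(w_1(t))$ satisfies
\[
|\dot\omega|=|\D\Phi_{-t}(w_1)v_1|\le C\Delta e^{-\lambda t/2}.
\]
For small initial states we obtain $|\omega|\le\rho_1/2$, $|w_i|\le3\rho_0/4$ and $|d_i|\le\rho_0/2$. If $t^*$ were finite, $w_1=\Phi_t(\omega)$ would remain in a compact subset of $O$, contradicting maximality. Hence $t^*=\infty$, and $\omega$ has a limit $\omega_\infty$. For $w_0(t)=\Phi_t(\omega_\infty)$, \eqref{flow} gives
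\[
|w_0(t)-w_1(t)|\le\int_t^\infty|\D\Phi_{t-\tau}(w_1(\tau))v_1(\tau)|\,d\tau\le C\Delta e^{-\lambda t}.
\]
Together with Step 2, this proves \eqref{conv}. If $s,q$ are linear and $\rho_0=\infty$, the remainders vanish and \eqref{flow} holds everywhere. No restriction on the states is then needed.
\end{proof}

The first main result can now be stated.

\begin{theorem}\label{th1}
Assume A1)--A4), and let $T,\ua,D>0$ be arbitrary. The error feedback synchronized regulator problem is solvable on $\mathcal C_D(N,T,\ua)$ by Lipschitz controllers if and only if, for every $i$, the regulator equations
\begin{equation}\label{reg}
\D\pi_i(w)s(w)=f_i(\pi_i(w))+g_i(\pi_i(w))c_i(w),\qquad h_i(\pi_i(w))=q(w)
\end{equation}
have a solution near $w=0$ with $\pi_i$ of class $C^1$, $c_i$ Lipschitz, $\pi_i(0)=0$ and $c_i(0)=0$.
\end{theorem}

\begin{proof}
Necessity is immediate from a). Take for $\pi_i$ the $x_i$-component of $\Pi_i$, and for $c_i(w)$ the input at the state $\Pi_i(w)$ with $e_i=0$.

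For sufficiency, choose $K_i,L_i$ such that $A_i+B_iK_i$ and $A_i+L_iM_i$ are Hurwitz. The controller is
\begin{equation}\label{full}
\begin{aligned}
u_i&=c_i(w_i)+K_i(\hat x_i-\pi_i(w_i)),\\
\dot{\hat x}_i&=f_i(\hat x_i)+g_i(\hat x_i)u_i+L_i(h_i^m(\hat x_i)-y_i^m),\\
\dot w_i&=s(w_i)+v_i,\qquad v_i=\epsilon PH\sat_{\kappa|r_i|}(\hat\chi_i),\\
\dot{\hat\chi}_i&=\Omega\hat\chi_i+G(e_i-Q_E\hat\chi_i),\qquad\dot r_i=-r_i+|e_i|.
\end{aligned}
\end{equation}
Put $d_i=(x_i-\pi_i(w_i),\hat x_i-\pi_i(w_i))$. For any input $v_i$,
\[
\dot d_i=\Psi_i(d_i,w_i)-\big(\D\pi_i(w_i)v_i,\ \D\pi_i(w_i)v_i\big),
\]
where $\Psi_i(0,w)=0$ by \eqref{reg}. The derivative $\partial\Psi_i/\partial d_i$ is continuous. At the origin it is the Hurwitz matrix
\[
\tilde A_i=\begin{bmatrix}A_i&B_iK_i\\-L_iM_i&A_i+B_iK_i+L_iM_i\end{bmatrix}.
\]
So $|\Psi_i(d,w)-\tilde A_id|$ is at most an arbitrarily small multiple of $|d|$ near the origin. Gronwall's inequality and the second equation of \eqref{reg} now give \eqref{nf}, with constants that do not depend on how $v_i$ is generated.

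Condition a) holds with $\Pi_i(w)=(\pi_i(w),\pi_i(w),w,0,0)$ in the coordinates $(x_i,\hat x_i,w_i,\hat\chi_i,r_i)$. Condition b) follows from case I) of Lemma \ref{le3}, since $\Delta$ is bounded by a multiple of $|X(0)|$.
\end{proof}

\begin{remark}
The dwell time enters only through the number $n_D$ in Lemma \ref{le2}. A bound on the number of switches per unit time is therefore enough.
\end{remark}

\subsection{Solvability by smooth controllers or without dwell time}

Controller \eqref{full} is not differentiable at the origin. Whether this can be avoided depends on the condition
\begin{equation}\label{rank}
E\cap\ker Q=\{0\}.
\end{equation}
Observability says that $Q$ is injective on each eigenspace of $S$. Condition \eqref{rank} says that it is injective on their sum.

When \eqref{rank} fails, a network can conceal a disagreement. Continuously varying weights can conceal it exactly, and switching weights can conceal it in the mean.

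\begin{lemma}\label{le4}
Let $S$ have purely imaginary spectrum, let A4) hold and \eqref{rank} fail, and let $N\ge4n+1$. There are $T,\ua,D>0$ and $\omega_1,\dots,\omega_N\in E$, with $\omega_1=0$, such that the signals $\bar y_i(t)=Qe^{St}\omega_i$ do not all tend to zero and the following hold.
\begin{itemize}
\item[1)] There are Lipschitz continuous weights $\bar a_{ij}$ in $\mathcal C(N,T,\ua)$ with $\sum_j\bar a_{ij}(\bar y_j-\bar y_i)=0$ for all $i$ and $t$.
\item[2)] There are random weights $a_{ij}$, with every realization in $\mathcal C_D(N,T,\ua)$, such that $\sum_j\mathbb E[a_{ij}](\bar y_j-\bar y_i)=0$ for all $i$ and $t$. Time is divided into fixed slots, and the weights in different slots are independent. Throughout each slot, one predetermined agent has in-degree $1$ and all others have in-degree $0$.
\end{itemize}
In both networks, agent $1$ always has in-degree $0$.
\end{lemma}

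\begin{proof}
\emph{Step 1: the signals.} Take $0\ne v\in E\cap\ker Q$, and let $E_v$ be the span of its orbit under $e^{\Omega t}$. Choose a basis of $E_v$ consisting of points of this orbit. Together with their negatives, these give $m\le2n$ vectors with sum zero.

Form two disjoint teams of $m$ agents, not including agent $1$. Within each team, assign these $m$ vectors as the $\omega_i$. The \emph{twin} of a team member is the member of the other team with the same vector. All remaining agents get $\omega_i=0$ and have agent $1$ as twin. For each $i\ne1$, fix a team $\mathcal T_i$ that does not contain $i$. For a team member, $\bar y_i$ is almost periodic, and it is not identically zero by A4). So it does not tend to zero.

The matrix $\Gamma(t)=\sum_{j\in\mathcal T_i}\bar y_j(t)\bar y_j(t)^T$ does not depend on $i$. It is positive definite on $QE_v$, uniformly in $t$, because the vectors of a team span $E_v$ and $e^{\Omega t}$ is an isometry of $E_v$. Taking the inverse on $QE_v$, put
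\[
\beta_{ij}(t)=\frac1m+2\,\bar y_j(t)^T\Gamma(t)^{-1}\bar y_i(t),\qquad j\in\mathcal T_i.
\]
These functions have bounded derivatives, and
\begin{equation}\label{beta}
\sum_{j\in\mathcal T_i}\beta_{ij}=1,\qquad\sum_{j\in\mathcal T_i}\beta_{ij}\bar y_j=2\bar y_i.
\end{equation}

The group $e^{\Omega t}$ returns to each neighborhood of the identity with bounded gaps. Each $\omega_i$ is zero or lies on the orbit of $\pm v$, and $Qv=0$. So $\bar y_i$ returns to each neighborhood of zero with bounded gaps. Consequently there are $\ell,\vartheta>0$ with the following property. For every $i\ne1$, every closed interval of length $\ell$ contains a time $t_c$ such that
\begin{equation}\label{slow}
\beta_{ij}>0,\qquad|\dot\beta_{ij}|\le\frac{\beta_{ij}}{2\vartheta}\qquad\text{on }[t_c-\vartheta,t_c+\vartheta],\quad j\in\mathcal T_i.
\end{equation}

Divide time into slots of length $\ell+4\vartheta$. Let the agents $2,\dots,N$ be active cyclically, one per slot. Only the active agent $i$ has incoming edges. In its slot, choose $t_c$ as in \eqref{slow}, at distance at least $2\vartheta$ from both ends. Put
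\[
\varphi(t)=\max\{0,1-|t-t_c|/\vartheta\},\qquad T=N(\ell+4\vartheta),\qquad\ua=\vartheta/6,\qquad D=\vartheta/3.
\]
Every interval of length $T$ contains a full slot of each agent $i\ne1$.

\emph{Step 2: the continuous weights.} In the slot of $i$, set $\bar a_{i1}=\varphi/2$ and $\bar a_{ij}=\varphi\beta_{ij}/2$ for $j\in\mathcal T_i$. The identity in 1) follows from \eqref{beta} and $\bar y_1=0$. The edge from $1$ to $i$ has integral $\vartheta/2$ over the slot. So the star with center $1$ is the required spanning tree.

\emph{Step 3: the random weights.} For $j\in\mathcal T_i$, put $\varphi_j(t)=\varphi(t)\beta_{ij}(t)/\beta_{ij}(t_c)$. By \eqref{slow}, $\varphi_j$ increases strictly from $0$ to $1$ on $[t_c-\vartheta,t_c]$, and decreases strictly to $0$ on $[t_c,t_c+\vartheta]$. Its Lipschitz constant is at most $3e^{1/2}/(2\vartheta)<3/\vartheta$.

Independently in each slot, draw $j^*\in\mathcal T_i$ with probabilities $\beta_{ij}(t_c)$, and draw an independent $\zeta$ uniformly from $(0,1)$. Define $t_-<t_c<t_+$ by
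\[
\varphi_{j^*}(t_-)=\zeta,\qquad\varphi_{j^*}(t_+)=1-\zeta.
\]
On $[t_-,t_+)$, agent $i$ gives weight $1/2$ to agent $1$ and weight $1/2$ to agent $j^*$. On the rest of the slot it gives weight $1$ to its twin.

The variation of $\varphi_{j^*}$ on $[t_-,t_+]$ is $(1-\zeta)+\zeta=1$. Hence $t_+-t_-\ge\vartheta/3$. Both instants are at distance at least $\vartheta$ from the ends of the slot. The edge from $1$ to $i$ has integral at least $\vartheta/6$. Thus every realization lies in $\mathcal C_D(N,T,\ua)$.

Given $j^*=j$, the probability that $t\in[t_-,t_+)$ is $\varphi_j(t)$. The joint probability of the two events is therefore $\varphi(t)\beta_{ij}(t)$. By \eqref{beta},
\[
\sum_j\mathbb E[a_{ij}]\bar y_j=(1-\varphi)\bar y_i+\frac\varphi2\bar y_1+\frac\varphi2\sum_{j\in\mathcal T_i}\beta_{ij}\bar y_j=\bar y_i.
\]
Since the in-degree of $i$ is $1$, this is the identity in 2).
\end{proof}

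\begin{theorem}\label{th2}
Assume A1)--A4), and let \eqref{reg} have $C^1$ solutions $\pi_i,c_i$ vanishing at the origin. For $N\ge4n+1$, the following are equivalent.
\begin{itemize}
\item[(i)] Condition \eqref{rank} holds.
\item[(ii)] For all $T,\ua,D>0$, the problem is solvable on $\mathcal C_D(N,T,\ua)$ by smooth controllers.
\item[(iii)] For all $T,\ua>0$, the problem is solvable on $\mathcal C(N,T,\ua)$ by Lipschitz controllers.
\end{itemize}
If (i) holds, smooth controllers solve the problem on each class $\mathcal C$, for any $N$. If (i) fails and $N\ge4n+1$, there is one class $\mathcal C_D$, depending only on $S$, $Q$ and $N$, on which no Lipschitz controllers that are differentiable at the origin solve it.
\end{theorem}

\begin{proof}
Suppose (i) holds. In \eqref{full}, delete $\hat\chi_i,r_i$ and set $v_i=\epsilon PHQ_E^\dagger e_i$. This controller is smooth. The proof of Theorem \ref{th1}, with case II) of Lemma \ref{le3}, shows that it solves the problem on $\mathcal C$. This gives (ii) and (iii).

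Suppose (i) fails, and take the data of Lemma \ref{le4}. Conditions a) and b) imply that
\begin{equation}\label{out}
|y_i(t)-y_1(t)|\le Ce^{-\lambda t}|X(0)|
\end{equation}
for small $X(0)$, uniformly over the class. We show that a) and \eqref{out} are incompatible.

\emph{Lipschitz controllers on $\mathcal C$.} Use the weights $\bar a_{ij}$ and the initial states $X_i(0)=\Pi_i(\rho\omega_i)$, with $\rho\to0$. By a), the function $\Pi_i(\Phi_t(\rho\omega_i))$ solves $\dot X_i=F_i(X_i,0)$. On a fixed bounded time interval, its output is $\rho\bar y_i+O(\rho^2)$. By Lemma \ref{le4}, the errors \eqref{err} computed from these outputs are $O(\rho^2)$. Gronwall's inequality shows that the true solution differs from these functions by $O(\rho^2)$. Dividing \eqref{out} by $\rho$ and passing to the limit gives $|\bar y_i(t)|\le C'e^{-\lambda t}$, with $C'$ independent of $t$. This contradicts Lemma \ref{le4}.

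\emph{Differentiable controllers on $\mathcal C_D$.} Let
\begin{equation}\label{lin}
\dot X_i=\mathsf A_iX_i+\mathsf B_ie_i,\qquad y_i=\mathsf C_iX_i
\end{equation}
be the linearization of the controlled agent at the origin. Fix the weights and a vector $X^0$. The nonlinear solution starting at $\rho X^0$, divided by $\rho$, converges on bounded intervals to the solution of \eqref{lin}, \eqref{err} starting at $X^0$. Hence the linear network satisfies \eqref{out} for all initial states and all weights in $\mathcal C_D$.

The first-order terms in a) give $\D\Pi_i(0)S=\mathsf A_i\D\Pi_i(0)$ and $\mathsf C_i\D\Pi_i(0)=Q$. Thus
\[
\bar X_i(t)=\D\Pi_i(0)e^{St}\omega_i
\]
solves \eqref{lin} with $e_i=0$ and has output $\bar y_i$. Start the linear network at $\bar X(0)$, with the random weights of Lemma \ref{le4}. Its state is bounded on bounded time intervals, uniformly over the realizations. We claim that
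\begin{equation}\label{mean}
\mathbb E X(t)=\bar X(t),\qquad t\ge0.
\end{equation}

Suppose this holds at the start of a slot with active agent $i$. Every other agent $j$ has $e_j=0$ during the slot, so $\mathbb EX_j=\bar X_j$ there. Its output in this slot depends only on the weights of earlier slots, and is therefore independent of the present weights. Since agent $i$ has in-degree $1$,
\[
\dot X_i=(\mathsf A_i-\mathsf B_i\mathsf C_i)X_i+\mathsf B_i\sum_{j\ne i}a_{ij}y_j.
\]
The matrix multiplying $X_i$ is not random. The mean of the last term is
\[
\mathsf B_i\sum_j\mathbb E[a_{ij}]\bar y_j=\mathsf B_i\bar y_i=\mathsf B_i\mathsf C_i\bar X_i.
\]
So $\mathbb EX_i$ and $\bar X_i$ solve the same linear equation from the same initial value. This proves \eqref{mean} by induction over the slots.

Taking expectations in \eqref{out} now gives
\[
|\bar y_i(t)|=|\mathbb E(y_i(t)-y_1(t))|\le Ce^{-\lambda t}|\bar X(0)|,
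\]
which again contradicts Lemma \ref{le4}.
\end{proof}

\begin{remark}
The state-dependent level in \eqref{filt} is essential. With a constant saturation level and $C^1$ maps $c_i$, controller \eqref{full} would be smooth near the origin. By Theorem \ref{th2}, it could not solve the problem on all classes $\mathcal C_D$ unless \eqref{rank} holds.
\end{remark}

\begin{remark}
If $s$ and $q$ are linear, the weights $\bar a_{ij}$ make every error vanish identically along the distinct references $\bar y_i$. Without dwell time, the obstruction then applies to any controller, continuous or not, that keeps an agent on its reference while its error is zero.
\end{remark}

\section{Extension to leader-following and linear cases}\label{sec4}

Let the exosystem be an additional node $0$, with output $y_0=q(w_0)$ and no incoming edges. The sum in \eqref{err} now starts at $j=0$. The classes $\mathcal C$ and $\mathcal C_D$ consist of the corresponding weights on $N+1$ nodes with $a_{0j}\equiv0$. In condition b), $w_0$ is the given trajectory of the leader, and $|X(0)|$ is replaced by $|X(0)|+|w_0(0)|$.

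\begin{theorem}\label{th3}
Theorems \ref{th1} and \ref{th2} hold for the leader-following problem, with $N\ge4n$ in place of $N\ge4n+1$.
\end{theorem}

\begin{proof}
The leader is a system of the form \eqref{nf} with $d_0=0$ and $e_0=0$. Give it a filter at rest, so that $v_0=0$. Apply Lemma \ref{le3} to the $N+1$ systems, using the leader in place of agent $1$ in Step 3. Then $\omega$ is constant, and the common trajectory is that of the leader. Necessity of \eqref{reg} follows from a) as before. For the negative statements, agent $1$ of Lemma \ref{le4} has no incoming edges and stays at the origin. Its role can be taken by the leader with $w_0=0$.
\end{proof}

Suppose next that the agents, the exosystem and the solutions of \eqref{reg} are linear. Then \eqref{nf} holds with $\rho_0=\infty$. By Lemma \ref{le3}, the controllers above work globally, for every $S$ with purely imaginary spectrum. For identical agents without exponentially unstable modes, the local measurement can be removed as well.

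\begin{theorem}\label{th4}
Let the agents be $\dot x_i=A_0x_i+B_0u_i$, $y_i=C_0x_i$, where $(A_0,B_0)$ is stabilizable, $(C_0,A_0)$ is detectable, and $A_0$ has no eigenvalue with positive real part. For every class $\mathcal C_D$, there is a time-invariant, globally Lipschitz controller, driven by $e_i$ alone, with the following property. From every initial state, the controller states tend to zero and all $x_i$ tend to a common solution of $\dot x=A_0x$, exponentially and uniformly over the class.

Linear controllers with this property exist for all $N,T,\ua,D$ if and only if $C_0$ is injective on the span of the eigenvectors of $A_0$ whose eigenvalues lie on the imaginary axis.
\end{theorem}

\begin{proof}
The case of Hurwitz $A_0$ is trivial. Otherwise write $A_0=\operatorname{diag}(S,A_s)$ and $C_0=[Q,\ C_s]$, where $S$ has purely imaginary spectrum and $A_s$ is Hurwitz. Detectability gives A4). Choose $K$ with $A_0+B_0K$ Hurwitz, and set
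\[
u_i=Kz_i,\qquad\dot z_i=(A_0+B_0K)z_i-(v_i,0).
\]
Write $x_i-z_i=(w_i,x_i^s)$. Then $\dot w_i=Sw_i+v_i$ and $\dot x_i^s=A_sx_i^s$. So \eqref{nf} holds globally with $d_i=(z_i,x_i^s)$ and $q(w)=Qw$. The correction \eqref{corr} uses only $e_i$, and does not require $w_i$ to be measured. Case I) of Lemma \ref{le3} proves the first assertion. Case II) gives a linear controller when \eqref{rank} holds.

Conversely, any linear controller driven by $e_i$ satisfies a), with $\Pi_i(w)$ given by $x_i=(w,0)$ and zero controller state. The stated property implies \eqref{out}. The proof of Theorem \ref{th2} shows, without using A1), that these are incompatible on the class of Lemma \ref{le4} when \eqref{rank} fails.
\end{proof}

\section{Examples}\label{sec5}

\emph{A sinusoid.} The example of \cite{XLW} has three types of nonlinear agents, which satisfy A2), A3) and \eqref{reg} for the exosystem
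\[
S=\begin{bmatrix}0&\tau\\-\tau&0\end{bmatrix},\qquad Q=[1,\ 0],\qquad\tau>0.
\]
Here $E=\real^2$ and $P=H=I$. By Theorem \ref{th1}, on any class $\mathcal C_D$ the exchanged signal $\sum_ja_{ij}(w_j-w_i)$ can be replaced by $\epsilon\sat_{\kappa|r_i|}(\hat\chi_i)$. This costs three additional states per agent.

Condition \eqref{rank} fails, and the data of Lemma \ref{le4} can be computed. The signals of a team are $\pm\sin\tau t$ and $\pm\cos\tau t$. Hence $\Gamma=2$ and $\beta_{ij}=\frac14+\bar y_i\bar y_j$. Take $t_c$ at a zero of $\bar y_i$, so that $\ell=\pi/\tau$. For $|t-t_c|\le\vartheta$ we have $\beta_{ij}\ge\frac14-\tau\vartheta$ and $|\dot\beta_{ij}|\le\tau$. Thus \eqref{slow} holds with $\vartheta=1/(12\tau)$. Whatever the agents are, no smooth controllers solve the problem on the class with
\[
N=9,\qquad T=\frac{32}{\tau},\qquad\ua=\frac1{72\tau},\qquad D=\frac1{36\tau}.
\]

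\emph{A cubic oscillator.} Let $\dot w^1=w^2$, $\dot w^2=-(w^1)^3$ and $q(w)=w^1$. The origin is a center, so A1) holds. The matrix $S$ is a single nilpotent block and $E$ is the $w^1$-axis. Hence A4) and \eqref{rank} hold. For agents satisfying the hypotheses of Theorem \ref{th2}, the linear correction
\[
v_i=(\epsilon e_i,\ \mu\epsilon^2e_i)
\]
solves the problem on any given class $\mathcal C$, with no dwell time. By Theorem \ref{th4}, the same correction serves for double integrators with relative position measurements. Thus, of the two systems for which static coupling fails in \cite{SS}, the double integrator can be repaired by a linear controller on every class, and the harmonic oscillator cannot.

\section{Conclusion}\label{sec6}

Under A1)--A4), and with known bounds on a jointly connected digraph with dwell time, local exponential SOR by error feedback needs only the regulator equations of the individual agents. The exchange of exosystem states can be replaced by a Lipschitz filter. Smooth controllers suffice for all bounds, and the dwell time can be dropped, exactly when $Q$ is injective on the span of the eigenvectors of $S$. The gains given by the proofs are conservative and depend on the network bounds. Whether one time-invariant controller can serve all bounds at once remains open.

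\end{document}
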